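\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\HH{\mathbb{H}}
\def\F{\mathbb{F}}
\def\A{\mathbb{A}}
\def\Cl{\mathcal{C}}
\def\D{\mathcal{D}}
\def\K{\mathcal{K}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Consistency up to Scale of the Fréchet Mean in Quotient Space: a Classification of the Group Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a template from randomly transformed observations with Gaussian white noise. The Fréchet mean in quotient space is known to be inconsistent. This would be harmless if only the size of the template were wrong, as happens for landmarks in the plane. In this article we determine all the isometric linear actions on a Euclidean space for which the Fréchet mean is consistent up to scale. Apart from the groups which are transitive on the sphere, they are exactly the groups of real, complex or quaternionic scalars. For these groups, which include those describing crystal orientations, the Fréchet mean is unique and proportional to the template, for every template and at every noise level. For every other compact group, for almost every template and at all but finitely many noise levels, no positive multiple of the template is even a local minimum of the variance.
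\end{abstract}

\tableofcontents

\section{Introduction}

Registering the observations and averaging them is the standard way to estimate a template, for landmarks, signals and images alike. This procedure aims at a Fréchet mean in a quotient space, and it is inconsistent~\cite{lele,mio,dev,dpa}. However, the general arguments of Devilliers and his coauthors only detect an error of \emph{size}. In~\cite{dev} the variance is lowered by moving along the ray through the template, and in~\cite{dpa} the bias is deduced from the norm of the mean. Such an error changes the contrast of an image and nothing else. The concern raised at the end of~\cite{dpa} is more serious: the details of the estimated template may be artifacts.

Inconsistency alone does not imply this. Kent and Mardia~\cite{km} and Le~\cite{le} proved that, for planar landmarks with isotropic noise, Procrustes means have exactly the shape of the template. Huckemann explained why the same cannot be expected in dimension three and measured the discrepancy numerically~\cite{huc3d}. He also showed that means avoid singular orbits~\cite{huc}. Miolane, Holmes and Pennec~\cite{mio} computed the bias to second order in the noise level, but this term vanishes for finite groups. To our knowledge, the range of validity of the theorem of Kent and Mardia had not been determined.

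\textbf{Notation:} $H$ is a Euclidean space of dimension $N$, $S$ is its unit sphere, and $G$ is a closed subgroup of the orthogonal group of $H$. Every isometric linear action reduces to this case, since taking the closure does not change the quotient distance. The identity element is $e$, the identity component is $G^0$, and $\HH$ denotes the quaternions.

\textbf{The generative model} is
\[
Y=\phi\, t_0+\sigma\epsilon,
\]
where $t_0\neq0$ is the template, $\phi$ is a random element of $G$, and $\epsilon$ is a standard Gaussian vector independent of $\phi$. Thus $\sigma>0$ is the noise level per coordinate.

\textbf{Quotient space and Fréchet mean:} the orbit of $x$ is $[x]$, and the variance is
\begin{equation}\label{var}
F(x)=\E\min_{g\in G}\|gx-Y\|^2=\|x\|^2-2\,\E\max_{g\in G}\ps{gx}{Y}+\E\|Y\|^2.
\end{equation}
The orbit of a global (respectively local) minimizer of $F$ is a Fréchet (respectively Karcher) mean. The function $F$ does not depend on the law of $\phi$, so we take $\phi=e$. An orbit \emph{has the shape of the template} if it equals $[\lambda t_0]$ for some $\lambda>0$.

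\textbf{Questions:}
\begin{itemize}
\item For which actions does the Fréchet mean have the shape of the template?
\item For the other actions, is the failure exceptional or typical? Could another local minimum of the variance have the right shape?
\end{itemize}

\textbf{Contribution:} we answer both questions for all compact groups. For a given action and noise level, the shape is recovered either for all templates or for almost none, and we list the actions of the first kind.

Section~\ref{sec:main} states the classification. Section~\ref{sec:max} derives it from a study of the fixed points of the max-max algorithm, the two longest proofs being given in the appendices. Section~\ref{sec:ex} applies it to common actions.

\section{Consistency up to Scale of the Template Estimation}\label{sec:main}

We call $G$ \emph{transitive} if it is transitive on $S$, in which case there is only one shape. We call $G$ \emph{scalar} if $H$ can be identified isometrically with $\F^n$, where $\F\in\{\R,\CC,\HH\}$, so that each element of $G$ is the left multiplication by a unit scalar. The scalar groups are the closed subgroups of the unit quaternions, whose list is classical (see~\cite{cs} for the finite ones):
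\begin{itemize}
\item the cyclic groups and the binary dihedral groups;
\item the binary tetrahedral, octahedral and icosahedral groups;
\item $U(1)$, $U(1)\cup U(1)\mathbf j$ and $Sp(1)$.
\end{itemize}

\begin{theorem}\label{theo}
\begin{enumerate}
\item[(i)] Suppose that $G$ is scalar or transitive. For every $t_0\neq0$ and every $\sigma>0$, the Fréchet mean of $[Y]$ is unique and equals
\[
\Big[\ell_\sigma(\|t_0\|)\,\frac{t_0}{\|t_0\|}\Big],
\]
where $\ell_\sigma$ is a positive, continuous, strictly increasing function on $(0,\infty)$ which depends only on $\sigma$ and on the action.
\item[(ii)] Suppose that $G$ is neither scalar nor transitive. There is an open cone of full Lebesgue measure in $H$ such that, for each $t_0$ in this cone and for all but finitely many $\sigma>0$, no Karcher mean of $[Y]$ has the shape of the template.
\end{enumerate}
\end{theorem}

Multiplying $t_0$ and $\sigma$ by the same number rescales the means. Applying (ii) ray by ray therefore gives the announced dichotomy: \emph{for each fixed $\sigma>0$, the templates whose shape is recovered form either all of $H\setminus\{0\}$ or a null set.} In case (i) the inconsistency is easily removed when $\sigma$ is known. Empirical Fréchet means $\hat m$ converge to the Fréchet mean~\cite{zie}, so $\ell_\sigma^{-1}(\|\hat m\|)\,\hat m/\|\hat m\|$ is a consistent estimator of $[t_0]$. In case (ii), no rescaling can succeed.

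The planar results of~\cite{km,le} concern $G=U(1)$. For this group, as for $\{\pm1\}$ and $Sp(1)$, symmetry and convexity are enough. For the other scalar groups, symmetry only shows that a multiple of the template is a critical point, and the difficulty is to show that it is the global minimum at every noise level. The proof goes as follows:
\begin{itemize}
\item A Karcher mean is a fixed point of the max-max algorithm. By analyticity in $\sigma$, it suffices for (ii) to study one step of this algorithm at small noise.
\item The term of order $\sigma^2$ changes the shape, unless $G$ is finite, is transitive, or has identity component $U(1)$ or $Sp(1)$ acting by scalars.
\item In the remaining non-scalar cases the error is exponentially small, and the largest exponential terms may cancel exactly. We identify the first one which survives.
\item For (i) we show that a Gaussian smoothing of the support function of $G$ is maximal in the directions of $G$. We use a maximum principle for bivectors when $G$ is the vertex set of a regular polytope, and a series expansion otherwise.
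\end{itemize}

\section{Fixed Points of the Max-Max Algorithm}\label{sec:max}

In the first three subsections the template is a unit vector $t$, and $x^\perp=x-\ps{x}{t}t$. We assume there that $N\geq2$, since every group is scalar when $N=1$.

\subsection{A Karcher Mean is a Fixed Point}

The max-max algorithm~\cite{all,dpa} registers the data with respect to the current estimate, then averages them. Let $R(y)$ be a point of $[y]$ closest to $t$, chosen measurably and with $R(\lambda y)=\lambda R(y)$ for $\lambda>0$. With an infinite sample, the change of shape after one step from the template is
\[
b(\sigma)=\E\,R(t+\sigma\epsilon)^\perp .
\]

\begin{proposition}\label{p:fix}
If a Karcher mean has the shape of $t$, then $b(\sigma)=0$. If $b(\sigma)\neq0$ for all small $\sigma$, then $b$ has finitely many zeros in $(0,\infty)$.
\end{proposition}

\begin{proof}
For $\lambda>0$, $R(y)$ is also a point of $[y]$ closest to $\lambda t$. Hence $F(x)\leq\E\|x-R(Y)\|^2$, with equality at $x=\lambda t$. If $\lambda t$ is a local minimizer of $F$, it minimizes this quadratic function, so $\lambda t=\E R(Y)$. For the second claim,
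\[
b(\sigma)/\sigma=(2\pi)^{-N/2}\int R(z)^\perp \exp\big(-\|z-t/\sigma\|^2/2\big)\,dz
\]
is a nonzero entire function of $1/\sigma$, so it has finitely many zeros when $1/\sigma$ is bounded.
\end{proof}

\subsection{The Curvature of the Orbits Excludes Most Continuous Groups}

A point is principal if its stabilizer acts trivially on the normal space to its orbit. Principal points form an open set of full measure and have conjugate stabilizers~\cite{bre}. Let $k$ be the dimension of their orbits. Let $(X_i)$ be an orthonormal basis of the Lie algebra $\mathfrak g$ for an invariant inner product, and let $P(x)$ be the sum of the principal $k\times k$ minors of the matrix $(\ps{X_ix}{X_jx})$, with $P=1$ if $k=0$. This invariant polynomial is positive exactly where the orbit has dimension $k$. At a principal point, $\sqrt{P(x)}$ is the Jacobian of the map $G/G_x\to[x]$, so it is a constant multiple of the volume of $[x]$.

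The next expansion is essentially that of~\cite{mio}. We prove it in the form we need.

\begin{proposition}\label{p:curv}
If $t$ is principal, then $b(\sigma)=\frac{\sigma^2}{4}(\nabla\log P(t))^\perp+O(\sigma^3)$.
\end{proposition}

\begin{proof}
By the tubular neighborhood theorem, $R$ is uniquely defined and smooth near $t$. Since $\|R(y)\|=\|y\|$, Taylor's formula gives $\E R(Y)=t+\frac{\sigma^2}2\Delta R(t)+O(\sigma^3)$. Near $t$, the map $R$ is the identity on the normal space and is constant on $[t]$. For a geodesic $c$ of $[t]$ starting at $t$, we get $D^2R(t)(c'(0),c'(0))=-c''(0)$. So $-\Delta R(t)$ is the trace of the second fundamental form of $[t]$. By the first variation of volume, this trace is $-\nabla\log\sqrt{P}\,(t)$.
\end{proof}

This proves Theorem~\ref{theo}(ii) when $P$ is not constant on $S$. Otherwise all the orbits in $S$ have the same dimension, a situation studied by Conner~\cite{con}. The first half of the following argument is a linear version of Wilking's isotropy lemma~\cite{wil}.

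\begin{proposition}\label{p:hopf}
Suppose that $P$ is constant on $S$ and that $G$ is neither finite nor transitive. Then $H=\F^n$ with $\F\in\{\CC,\HH\}$ and $n\geq2$, and $G^0$ is the group of all unit scalars.
\end{proposition}

\begin{proof}
Let $x$ be principal, let $\mathfrak h$ be the Lie algebra of its stabilizer, and let $T=\mathfrak gx$. As $G$ is not transitive, $T^\perp$ contains some $y\neq0$ orthogonal to $x$. Since $\mathfrak h$ annihilates $T^\perp$, the map $L(Xx)=Xy$ is well defined on $T$. It is symmetric, because
\[
\ps{Xy}{X'x}-\ps{Xx}{X'y}=-\ps{y}{[X,X']x}=0.
\]
For $Z\in\mathfrak h$ we have $L(ZXx)=L([Z,X]x)=ZXy$. So $L$ preserves the span of $\mathfrak hH=\mathfrak hT$, which is a subspace of $T$. If $\mathfrak h\neq0$, then $L$ has an eigenvector $Xx\neq0$ there, with a real eigenvalue $\lambda$. The nonzero vector $y-\lambda x$ is annihilated by $\mathfrak h$ and by $X\notin\mathfrak h$. Its orbit has dimension less than $k$, a contradiction.

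Hence $\mathfrak h=0$, and no nonzero element of $\mathfrak g$ has a kernel. Two independent commuting elements would have a nonzero real combination vanishing on a common complex eigenvector. So $\mathfrak g$ has rank one: it is $\R$ or $\mathfrak{su}(2)$.

If $\mathfrak g=\R X$, then $\|Xx\|$ is constant on $S$, so $X$ is a multiple of an orthogonal complex structure. If $\mathfrak g=\mathfrak{su}(2)$, there is no zero weight, so $H$ is an orthogonal sum of complex irreducible representations of spins $j\in\{\frac12,\frac32,\dots\}$. At a unit vector of weight $m$ in such a summand, the matrix defining $P$ is, up to normalization, diagonal with entries $m^2$ and twice $(j(j+1)-m^2)/2$. Comparing $m=j$ with $m=\frac12$ gives $2j^2=j^2+j-\frac14$, that is, $j=\frac12$. So $H=\HH^n$. In both cases $n\geq2$ because $G$ is not transitive.
\end{proof}

\subsection{An Exponentially Small Term Excludes the Other Non-Scalar Groups}

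\begin{proposition}\label{p:exp}
Suppose that $G$ is not scalar, and that it is finite or satisfies the conclusion of Proposition~\ref{p:hopf}. For $t$ outside a proper algebraic subset of $S$, we have $b(\sigma)\neq0$ for all small $\sigma$.
\end{proposition}

The proof is in Appendix~\ref{app:exp}. Propositions~\ref{p:fix} to~\ref{p:exp} together prove Theorem~\ref{theo}(ii).

\subsection{For Scalar Groups the Fixed Point is the Global Minimum}

Let $G$ be scalar. Its linear span $\A$ is isomorphic to $\R$, $\CC$ or $\HH$. With $Z$ a standard Gaussian vector of $\A$, define on $\A$
\[
f(y)=\max_{g\in G}\ps gy,\qquad \Phi(q)=\E f(q+\sigma Z).
\]
Both functions are convex and $G$-invariant.

\begin{proposition}\label{p:glob}
For all $\sigma,r>0$ and every unit vector $q\in\A\setminus G$, we have $\Phi(rq)<\Phi(r)$.
\end{proposition}

The proof is in Appendix~\ref{app:glob}.

\begin{proof}[Proof of Theorem~\ref{theo}(i)]
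If $G$ is transitive, then $F(x)=\E(\|x\|-\|Y\|)^2$ and we take $\ell_\sigma(\|t_0\|)=\E\|Y\|$.

If $G$ is scalar, put $\ell_\sigma(r)=\Phi(r)$. This function is convex and analytic, and $\ell_\sigma(r)\geq r$. For the trivial group it equals $r$. Otherwise $\nabla\Phi(0)$, being fixed by $G$, vanishes. In both cases $\ell_\sigma$ is strictly increasing on $[0,\infty)$.

For $v\in S$, the map $a\mapsto av$ is an isometry from $\A$ onto $\A v$. Let $qv$ be the orthogonal projection of $t_0$ on $\A v$. Then
\[
\E\max_{g\in G}\ps{gv}{Y}=\Phi(q)\leq\ell_\sigma(|q|)\leq\ell_\sigma(\|t_0\|).
\]
Equality holds throughout exactly when $q\in\|t_0\|G$, that is, when $v\in[t_0/\|t_0\|]$. We conclude by minimizing~\eqref{var} at $x=\lambda v$ over $\lambda\geq0$ and $v\in S$.
\end{proof}

\section{Application to Common Group Actions}\label{sec:ex}

The component of the template in the space of fixed vectors is always estimated consistently, because $F$ splits as a sum. So we apply Theorem~\ref{theo} to the orthogonal complement of this space. Note that all the eigenvalues of an element of a scalar group have the same real part.

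\subsection{Shifted signals}

Let $\mathbb Z/M\mathbb Z$ act by circular shifts on signals of length $M\geq2$ and mean zero. This action is scalar for $M=2,3$, and neither scalar nor transitive for $M\geq4$. The experiments of~\cite{dpa} have $M=64$. So at any given noise level and for almost every signal, no adjustment of contrast and brightness turns their estimator into a consistent one.

\subsection{Landmarks}

Consider centered configurations of at least three landmarks in $\R^m$, with $m\geq2$. The rank of a configuration is invariant, so $SO(m)$ and $O(m)$ are not transitive. The only scalar group among them is $SO(2)$. In particular, the consistency of the shape in the plane is lost as soon as reflections are allowed.

\subsection{Crystal orientations}

The orientation of an object with a finite rotational symmetry is a unit quaternion modulo a finite subgroup of $Sp(1)$. Cubic crystals correspond to the binary octahedral group, and hexagonal crystals to a binary dihedral group. With Gaussian noise on the quaternions, the normalized Fréchet mean is a consistent estimator of the orientation. This holds for every symmetry type and every noise level, and $\sigma$ need not be known.

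\section{Discussion and Conclusion}

For groups of scalars, the inconsistency of the Fréchet mean is only an error of size, and it can be corrected exactly. For every other action with more than one shape, the Fréchet mean distorts almost every template.

Several questions remain. Theorem~\ref{theo}(ii) allows finitely many exceptional noise levels for each generic template, and we do not know whether they can be removed. It does not measure the error of shape at large noise, which would require locating the directions that attain the constant $K$ of~\cite{dpa}. Finally, our proofs use Gaussian white noise and finite dimension, so they do not cover groups of diffeomorphisms.

\appendix
\section{Proof of Proposition~\ref{p:exp}}\label{app:exp}

We distinguish the \emph{finite case}, where we put $\F=\R$ and $G^0=\{e\}$, from the \emph{Hopf case} of Proposition~\ref{p:hopf}. The Hermitian product of $\F^n$ is $(x|y)=\sum x_i\bar y_i$. For a coset $\gamma$ in the finite group $\Gamma=G/G^0$ and for $x\in S$, set
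\[
c_\gamma(x)=\max_{g\in\gamma}\ps{gx}{x}=c_{\gamma^{-1}}(x).
\]
In the finite case $c_\gamma$ is a polynomial. In the Hopf case $c_\gamma(x)=|(gx|x)|$ for any $g\in\gamma$, so $c_\gamma^2$ is a polynomial. Let $\Cl$ be the set of $\gamma$ for which $c_\gamma$ is constant. These are the Clifford translations, and the first step below is classical~\cite{wolf}.

\medskip\noindent\textbf{Step 1: $\Cl\neq\Gamma$.} In the finite case, $\gamma\in\Cl$ means that $\gamma+\gamma^{-1}=2c_\gamma\,\mathrm{Id}$. If $\Cl=\Gamma$, the span of $G$ is an algebra, stable under transposition, whose symmetric elements are real multiples of $\mathrm{Id}$. In particular $a^Ta$ is a positive multiple of $\mathrm{Id}$ for each nonzero $a$ in it. By Frobenius' theorem this algebra is $\R$, $\CC$ or $\HH$, with transposition as conjugation. So $G$ is scalar, contrary to the assumption.

In the Hopf case, let $\gamma\in\Cl$. Conjugation by $g\in\gamma$ induces an automorphism of $\F$. If it is inner, we can choose $g$ to be $\F$-linear. Then $g$ has a complex eigenvector, so $c_\gamma=1$ and $g$ preserves every $\F$-line. As $n\geq2$, it is a central scalar, and $\gamma=e$. If the automorphism is not inner, then $\F=\CC$ and $g$ is antilinear. The complex quadratic form $(x|gx)$ has a nontrivial zero, so $c_\gamma=0$, which gives $g^T=-g$ and $g^2=-\mathrm{Id}$. Thus
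\begin{equation}\label{hopfcl}
\text{in the Hopf case, every $\gamma\in\Cl\setminus\{e\}$ satisfies $c_\gamma=0$ and $\gamma=\gamma^{-1}$.}
\end{equation}
If $\Cl=\Gamma$, then $G=G^0$ or $G=U(1)\cup U(1)g$, since a product of two antilinear maps is linear. In the latter case $\mathbf i$ and $g$ generate $\HH$. So again $G$ would be scalar.

\medskip\noindent\textbf{Step 2: the nearest elements outside $\Cl$.} Outside a proper algebraic subset of $S$, the point $t$ has the following properties. Distinct functions $c_\gamma$ take distinct values at $t$. For $\delta\notin\Cl$, both $c_\delta(t)$ and the spherical gradient $\nabla_Sc_\delta(t)$ are nonzero. We fix such a $t$. Then $|c_\delta(t)|<1$ for $\delta\notin\Cl$, and the sets $O_\gamma=\{gt:g\in\gamma\}$ are pairwise disjoint. Let $d_\gamma$ be the distance to $O_\gamma$, and put
\[
c=\max_{\delta\notin\Cl}c_\delta(t),\qquad \D=\{\delta\notin\Cl:c_\delta(t)=c\},\qquad a=\sqrt{(1-c)/2}.
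\]
For $\delta\in\D$, let $w_\delta$ be the unique point of $O_\delta$ with $\ps{w_\delta}t=c$, and let $M_\delta=G^0(t+w_\delta)/2$. For any $\delta\notin\Cl$, the sets $O_e$ and $O_\delta$ are at distance at least $2a$, and
\begin{equation}\label{mid}
\max(d_e(y),d_\delta(y))\leq a\quad\Longleftrightarrow\quad\delta\in\D\text{ and }y\in M_\delta .
\end{equation}
The key point is that no other part of the orbit comes as close to these midpoints:
\begin{equation}\label{gab}
d_\eta>a\text{ on }M_\delta\qquad\text{for }\delta\in\D\text{ and }\eta\notin\{e,\delta\}.
\end{equation}
Otherwise, by $G^0$-invariance, some $x\in O_\eta$ is within $a$ of $(t+w_\delta)/2$. This means that $\alpha+\beta\geq1+c$, where $\alpha=\ps xt$ and $\beta=\ps x{w_\delta}$. Since $\alpha,\beta<1$, we get $\alpha,\beta>c$. By definition of $c$, both $\eta$ and $\eta'=\eta^{-1}\delta$ belong to $\Cl$. In the Hopf case this contradicts~\eqref{hopfcl}, because $c>0$. In the finite case $\alpha=c_\eta$, $\beta=c_{\eta'}$, and
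\[
\delta+\eta^{-1}\eta'=(\eta+\eta^{-1})\eta'=2\alpha\eta' .
\]
So $c_\delta+c_{\eta^{-1}\eta'}=2\alpha\beta$ on $S$. It follows that $\eta^{-1}\eta'\notin\Cl$, and evaluating at $t$ gives $\alpha\beta\leq c$. Then $(1-\alpha)(1-\beta)\leq0$, a contradiction.

\medskip\noindent\textbf{Step 3: exact cancellation of the Clifford terms.} Let $R_0(y)$ be the point of $G^0y$ closest to $t$, which is unique almost everywhere. Let $p_\gamma$ be the density of $gt+\sigma\epsilon$ with $g$ uniform in $\gamma$. Set
\[
V=\{d_e\leq d_\gamma\text{ for all }\gamma\in\Gamma\},\qquad V'=\{d_e\leq d_\gamma\text{ for all }\gamma\in\Cl\}.
\]
The sets $\gamma V$ tile $H$ up to null sets. Almost everywhere, $R$ is $G$-invariant and equals $R_0$ on $V$. Hence $\E R(Y)=\sum_{\gamma\in\Gamma}\int_VR_0\,p_\gamma$.

Let $\rho$ be the identity on $\F t$ and minus the identity on $(\F t)^\perp$. It commutes with $G^0$ and with $R_0$. By Step 1 it maps $O_\gamma$ to $O_{\gamma^{-1}}$ for $\gamma\in\Cl$. So it fixes $\sum_{\gamma\in\Cl}\int_{V'}R_0\,p_\gamma$. Since $(R_0(y)|t)$ is real, this vector lies in $\R t$. Subtracting it, we obtain
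\begin{equation}\label{split}
b(\sigma)=\sum_{\delta\notin\Cl}\int_VR_0^\perp p_\delta-\sum_{\gamma\in\Cl}\int_{V'\setminus V}R_0^\perp p_\gamma .
\end{equation}

\medskip\noindent\textbf{Step 4: localization.} On $V$ we have $d_\delta\geq d_e$. By~\eqref{mid}, $d_\delta>a$ there, except on $M_\delta$ when $\delta\in\D$. At a point of the closure of $V'\setminus V$ we have $d_\gamma\geq d_e\geq d_\delta$ for all $\gamma\in\Cl$ and some $\delta\notin\Cl$. By~\eqref{mid} and~\eqref{gab}, $d_\gamma>a$ there, except on the sets $M_\delta$ when $\gamma=e$.

For $\delta\in\D$, let $U_\delta$ be the open $\kappa$-neighborhood of $M_\delta$. By~\eqref{gab}, for small $\kappa$ these sets are disjoint, and on $U_\delta$ both $d_e$ and $d_\delta$ are smaller than every other $d_\eta$. By compactness there is $a'>a$ such that~\eqref{split} becomes
\[
b(\sigma)=\sum_{\delta\in\D}b_\delta+O\big(\exp(-a'^2/2\sigma^2)\big),
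\]
where
\[
b_\delta=\int_{U_\delta\cap\{d_e<d_\delta\}}R_0^\perp p_\delta-\int_{U_\delta\cap\{d_\delta<d_e\}}R_0^\perp p_e .
\]

\medskip\noindent\textbf{Step 5: the surviving term.} Write $w=w_\delta$, and note that $(w|t)=c$ is real. Let $s$ be minus the identity on $\F(w-t)$ and the identity on its orthogonal complement. It commutes with $G^0$, exchanges $t$ and $w$, and preserves $U_\delta$. So
\begin{equation}\label{bd}
b_\delta=-\int_{U_\delta\cap\{d_\delta<d_e\}}\big(R_0(y)-R_0(sy)\big)^\perp p_e(y)\,dy .
\end{equation}
Choose an orthonormal $\F$-basis with $t=e_1$ and $w=ce_1+\sqrt{1-c^2}\,e_2$. In this basis~\eqref{bd} is the same for all $\delta\in\D$. It is invariant under sign changes of the other coordinates, and under automorphisms of $\F$ applied to all coordinates. Therefore $b_\delta=-\vartheta(\sigma)\,w_\delta^\perp$, with $\vartheta(\sigma)$ real and independent of $\delta$.

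To bound $\vartheta$ from below, put $A=(y|t)$ and $B=(y|w)$. The map $s$ exchanges them. We have $R_0(y)=y$ in the finite case and $R_0(y)=\bar Ay/|A|$ in the Hopf case. Thus $\ps{R_0(y)-R_0(sy)}{w-ct}$ equals respectively
\[
(1+c)(B-A)\qquad\text{and}\qquad(|B|-|A|)\Big(c+\frac{\mathrm{Re}(\bar AB)}{|A||B|}\Big).
\]
On $M_\delta$ we have $A=B\neq0$. So if $\kappa$ was chosen small enough, this quantity is positive on the domain of~\eqref{bd}. The integrand and the domain are $G^0$-invariant, so $p_e$ can be replaced by the density of $t+\sigma\epsilon$. Fix $a''\in(a,a')$. The domain is open and has $(t+w)/2$ in its closure, so it contains a closed ball lying within $a''$ of $t$. Hence $\vartheta(\sigma)\geq\exp(-a''^2/2\sigma^2)$ for small $\sigma$, and
\[
b(\sigma)=-\vartheta(\sigma)\Big(\sum_{\delta\in\D}w_\delta^\perp+o(1)\Big).
\]
Let $g\in\delta$ satisfy $gt=w_\delta$. Then $c_\delta(x)\geq\ps{gx}x$ with equality at $t$, so
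\[
\nabla_Sc_\delta(t)=(gt+g^{-1}t)^\perp=w_\delta^\perp+w_{\delta^{-1}}^\perp .
\]
The set $\D$ is stable under inversion, and by the choice of $t$ all its elements have the same function $c_\delta$. So $\sum_{\delta\in\D}w_\delta^\perp=\frac{|\D|}2\nabla_Sc_\delta(t)\neq0$. \qed

\section{Proof of Proposition~\ref{p:glob}}\label{app:glob}

By scaling we take $\sigma=1$. The statement is immediate if $\A=\R$, and empty if $G$ is the unit sphere of $\A$. The cyclic groups of order at least $3$ are the vertex sets of regular polygons. The quaternion group of order $8$ and the binary tetrahedral and icosahedral groups are the vertex sets of the $16$-cell, the $24$-cell and the $600$-cell. All these are covered by Lemma~\ref{l:poly} with $\psi(x)=x$. The remaining groups are treated in Subsections~\ref{ss:dih} and~\ref{ss:oct}. Conjugating $G$ does not affect the statement.

\subsection{Regular polytopes}

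\begin{lemma}\label{l:poly}
Let $f$ be the support function of a regular convex polytope centered at the origin of $\R^d$, $d\geq2$. Let $\psi$ be Lipschitz and $C^1$, with $\psi'>0$ on $(0,\infty)$. On each sphere centered at the origin, $U(q)=\E\,\psi(f(q+Z))$ is maximal exactly in the directions of the vertices.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_d$ be the centers of a flag of faces, from a vertex to a facet. We use the following standard facts~\cite{cox}. The $z_j$ generate a closed chamber $C$ of the symmetry group $W$. This group is generated by the reflections $s_i$ in the walls $\mathrm{span}(z_j:j\neq i)$. The stabilizer of a point of $C$ is generated by the $s_i$ which fix it. On $C$ we have $f=\ps{z_1}{\cdot}$. Finally $\ps{z_j}{z_k}=r_{\max(j,k)}$, with $r_1>\dots>r_d>0$.

Put $z_{d+1}=0$. The increments $z_j-z_{j+1}$ are mutually orthogonal. So the orthogonal projection $\Pi_i$ on the $i$th wall sends $z_i$ to a convex combination of $z_{i-1}$ and $z_{i+1}$ (to $z_2$ if $i=1$), and it fixes the other $z_j$. Consequently the closed convex cone
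\[
\K=\mathrm{cone}\{z_j\wedge z_k:j<k\}\subset\Lambda^2\R^d
\]
is stable under $\Lambda^2\Pi_i$, which is the orthogonal projection on the bivectors fixed by $s_i$.

Let $\varphi$ be the standard Gaussian density. We claim that
\begin{equation}\label{ker}
J(q,y):=\sum_{w\in W}\varphi(q-wy)\,w(z_1\wedge y)\in\K\qquad\text{for }q,y\in C.
\end{equation}
We use the energy argument for invariant convex sets, as in~\cite{ouh}. Take a smooth $\chi\geq0$ with compact support inside $C$, and set $\Omega_0(wy)=\chi(y)\,w(z_1\wedge y)$ for $y\in C$. Let $\Omega_\tau(q)=\E\,\Omega_0(q+\sqrt\tau Z)$. It solves the heat equation, decays rapidly, and satisfies $\Omega_\tau(wq)=w\Omega_\tau(q)$. The function $Q=\mathrm{dist}(\cdot,\K)^2$ is convex. Its gradient is the Lipschitz map $2(\mathrm{Id}-\Pi_\K)$, where $\Pi_\K$ is the projection on $\K$. Hence
\[
2\frac{d}{d\tau}\int_CQ(\Omega_\tau)=-\int_C\sum_j\ps{\partial_j(\nabla Q(\Omega_\tau))}{\partial_j\Omega_\tau}+\int_{\partial C}\ps{\nabla Q(\Omega_\tau)}{\partial_\nu\Omega_\tau}.
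\]
The first term is nonpositive by convexity. On the $i$th wall, $s_i$ fixes $\Omega_\tau$ and changes the sign of the normal derivative $\partial_\nu\Omega_\tau$. It also fixes $\Pi_\K\Omega_\tau$, since $\Lambda^2\Pi_i$ preserves $\K$ and does not increase the distance to $\Omega_\tau$. So the boundary term vanishes. As $Q(\Omega_0)=0$ on $C$, we get $\int_C\chi(y)J(q,y)\,dy=\Omega_1(q)\in\K$ for $q\in C$. Letting $\chi$ tend to a Dirac mass proves~\eqref{ker}.

Infinitesimal rotations commute with Gaussian convolution, so
\[
\nabla U(q)\wedge q=\int_C\psi'(f(y))\,J(q,y)\,dy .
\]
For $j<k$ and any $l$,
\[
\ps{z_j\wedge z_k}{z_1\wedge z_l}=r_j\,r_{\max(k,l)}-r_{\max(j,l)}\,r_k\geq0.
\]
With~\eqref{ker}, this gives $\ps{J(q,y)}{z_1\wedge q}\geq0$ for $q,y\in C$. Now let $q=\sum x_jz_j\in C$ with $x_1>0$ and $q\notin\R z_1$. For $y=\lambda q$ with $\lambda$ large, the sum~\eqref{ker} is dominated by the $w$ which fix $q$. These also fix $z_1$, so the inequality is strict near such a $y$. Therefore
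\[
\ps{\nabla U(q)}{\|q\|^2z_1-\ps q{z_1}q}=\ps{\nabla U(q)\wedge q}{z_1\wedge q}>0 .
\]
So $U$ increases strictly along the great-circle arc going from any point of $C\setminus\R z_1$ to the ray of $z_1$. We conclude by $W$-invariance.
\end{proof}

\subsection{A series expansion}

For the remaining groups, $\A=\HH$ and $-1\in G$. On the unit sphere of $\HH$ define
\[
A_nh(q)=\int h(y)\ps qy^{2n}dy\Big/\int\ps qy^{2n}dy .
\]
Since $f$ is even and homogeneous,
\[
\Phi(rq)=\exp(-r^2/2)\,\E\big(f(Z)\cosh(r\ps qZ)\big)=\sum_{n\geq0}\lambda_n(r)A_nf(q),
\]
with weights $\lambda_n(r)>0$ independent of $q$. To prove $\Phi(rq)<\Phi(r)$ it suffices to show that
\begin{equation}\label{goal}
A_nf(q)\leq A_nf(1)\text{ for all $n$, with strict inequality for some $n$.}
\end{equation}
We have $f(y)\geq|\mathrm{Re}\,y|$. So $A_nf(1)\geq M_n$, where $M_n$ is the mean of the square root of a $\mathrm{Beta}(n+\frac12,\frac32)$ variable. From $M_0=\frac4{3\pi}$, $M_n/M_{n+1}=1-\frac3{4(n+1)(n+2)}$ and $M_n\to1$, we get
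\begin{equation}\label{Mn}
A_nf(1)\geq M_n\geq1-\frac3{4(n+1)},\qquad M_3=\frac{4096}{1575\pi}>0.827 .
\end{equation}

\subsection{Binary dihedral groups}\label{ss:dih}

Let $G=L\cup L\mathbf j$, where $L$ is $U(1)$ or the group of $2k$th roots of unity with $k\geq3$. On $\HH=\CC^2$ we have $f(y)=\max(f_L(y_1),f_L(y_2))$, where $f_L$ is the support function of $L$. For finite $L$, apply Lemma~\ref{l:poly} to the first coordinate with $\psi(x)=\E\max(x,f_L(rq_2+Z_2))$, and then likewise to the second. This gives $\Phi(rq)\leq\Phi(r|q_1|,r|q_2|)$, strictly if $q\notin G$ lies on a complex coordinate axis. For $L=U(1)$ there is equality, and the unit vectors of the axes all belong to $G$. So it remains to prove~\eqref{goal} for real $q_1,q_2>0$.

We expand $\ps qy^{2n}$. The odd terms integrate to zero, and
\[
A_nf(q)=\sum_{i+j=n}\binom ni q_1^{2i}q_2^{2j}E_{ij},
\]
where $E_{ij}$ is the mean of $f$ for the density proportional to $(\mathrm{Re}\,y_1)^{2i}(\mathrm{Re}\,y_2)^{2j}$. Since $E_{n0}=E_{0n}=A_nf(1)$, it suffices to show that $E_{ij}<E_{n0}$ when $i,j\geq1$.

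Under this density $|y_1|^2$ has the law $\mathrm{Beta}(i+1,j+1)$ and is independent of the arguments of $y_1$ and $y_2$. Let $X=\max(|y_1|^2,|y_2|^2)$ and $m_{ij}=\E\sqrt X$, so that $E_{ij}\leq m_{ij}$. The density of $X$ on $[\frac12,1]$ is proportional to
\[
(x(1-x))^{n/2}\cosh\Big(\frac{i-j}2\log\frac x{1-x}\Big).
\]
These densities have increasing likelihood ratios as $|i-j|$ grows. So $m_{ij}\leq m_{n-1,1}$ for $i,j\geq1$, and we check that $m_{n-1,1}<E_{n0}$.
\begin{itemize}
\item For $n=2$, we have $m_{11}=(96-27\sqrt2)/70<0.826$ and $m_{20}=2-2^{-1/2}-m_{11}/2>0.879$. Under the density defining $E_{20}$, both arguments are uniform modulo $\pi/k$, because $\cos^4$ has frequencies at most $4<2k$. The mean of $f_L$ on the unit circle is at least $3/\pi$. Keeping the coordinate of larger modulus gives $E_{20}\geq\frac3\pi m_{20}>0.839$.
\item For $n=3$, we have $m_{21}=m_{11}<M_3$.
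\item For $n\geq4$, we have $m_{n-1,1}^2\leq\E X=\frac{n+2^{-n-1}(n+4)}{n+2}$. For $n=4$ this is $\frac{17}{24}<0.85^2\leq M_4^2$. For $n\geq5$ it is less than $1-\frac{7}{4(n+2)}\leq1-\frac3{2(n+1)}\leq M_n^2$.
\end{itemize}

\subsection{The binary octahedral group}\label{ss:oct}

Here $G$ consists of the $48$ signed permutations of $(1,0,0,0)$, $(1,1,0,0)/\sqrt2$ and $(1,1,1,1)/2$. Let $\mathcal R(q)\in SO(3)$ be the rotation defined by the unit quaternion $q=(q_0,q_1,q_2,q_3)$. We compare
\[
u=1-f\qquad\text{with}\qquad D=3-\sum_{i,j}\mathcal R_{ij}^4\in[0,2].
\]
Both functions are invariant under left and right multiplication by $G$ and under $q\mapsto\bar q$. So we may assume that $f(q)=q_0=\cos\theta$. Then $|q_i|\leq q_0\tan\frac\pi8$ for $i\geq1$, and $|q_1|+|q_2|+|q_3|\leq q_0$. Evaluating at the vertices of this truncated cube gives $q_0\geq\cos^2\frac\pi8$. Let $\omega(x)=\sin^2\min(\sqrt x,\frac\pi2)$. This function is concave and nondecreasing, and $\omega(0)=0$.

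\begin{lemma}\label{l:D}
For such $q$:
\begin{enumerate}
\item[(a)] $D\geq\omega(16\theta^2)\geq1-q_0^{32}$;
\item[(b)] $u\leq D/12+0.001$;
\item[(c)] $u\geq\alpha D-\beta$ for $(\alpha,\beta)=(\frac1{12},0.052)$, $(\frac1{16},0.024)$ and $(\frac1{32},0)$.
\end{enumerate}
By invariance, (b) and (c) hold on the whole sphere.
\end{lemma}

\begin{proof}
Let $x_i=q_i^2$, and let $s,e_2,e_3$ be the elementary symmetric functions of $x_1,x_2,x_3$. Then $s=\sin^2\theta<0.28$. The diagonal entries of $\mathcal R$ are $1-2s+2x_i$, and the others are $2(q_iq_j\pm q_0q_k)$. Expanding gives
\begin{equation}\label{Dform}
D=\sin^24\theta+(112-224s+128s^2-64e_2)\,e_2-(672-768s)\,e_3 .
\end{equation}
Fix $s$ and one coordinate $x_k$, and let $p$ be the product of the other two. Then
\[
\partial D/\partial p=112-224s+128s^2-128e_2-(672-768s)x_k .
\]
Since $e_2\leq s^2/3$, this is positive if $x_k\leq s/3$, and also if $s\leq\frac14$ and $x_k\leq\frac18$. We order the coordinates so that $x_1\geq x_2\geq x_3$.

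\emph{Lower bounds on $D$.} Transfer mass to $x_1$, first from $x_2$ and then from $x_3$, until $x_1=\min(s,x_0\tan^2\frac\pi8)$. This does not increase $D$. If $\theta\leq\frac\pi8$, we get $D\geq\sin^24\theta\geq(8\theta/\pi)^2\geq12u$. If $\theta>\frac\pi8$, put $v=x_2+x_3$ and $p=x_2x_3$ at the final point. Then $q_0=\cos\frac\pi8\,\sqrt{1-v}$, so $0\leq v\leq\sin^2\frac\pi8$. Substituting in~\eqref{Dform} gives at this point
\[
D=g(v)+16p(v^2-4p)\geq g(v):=1+12v-60v^2+96v^3-49v^4 .
\]
On this interval $g$ is concave, with end values $1$ and $1.749\ldots$, while $u$ is convex in $v$, with end values $0.0761\ldots$ and $0.1464\ldots$ So $D\geq1$ and (b) holds. For the second inequality in (a), use $0\leq\cos4\theta\leq\cos^42\theta\leq\cos^{16}\theta$ when $\theta\leq\frac\pi8$.

\emph{Upper bounds on $D$.} If $\theta>\frac\pi6$, then $u>0.133$ and $D\leq2$, which gives (c). Otherwise $s\leq\frac14$ and $x_2\leq\frac18$. Move $x_1$ and $x_3$ towards each other until one equals $s/3$, then equalize the remaining two. This does not decrease $D$, so $D\leq\frac{16}9\sin^23\theta$. The function $\frac{16\alpha}9\sin^23\theta+\cos\theta-1$ is unimodal on $[0,\frac\pi6]$, because $\sin6\theta/\sin\theta$ decreases. For the three values of $\alpha$, its maximum is $0.051\ldots$ (attained between $21^\circ$ and $22^\circ$), $0.023\ldots$ (between $18^\circ$ and $19^\circ$), and $0$.
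\end{proof}

Let $\pi_m$ be the real irreducible representation of $SO(3)$ of dimension $2m+1$. Its matrix coefficients span the spherical harmonics of degree $2m$ in $q$. By the Funk--Hecke formula, $A_n$ multiplies them by
\[
\mu_{n,m}=\prod_{j=0}^{m-1}\frac{n-j}{n+2+j}.
\]
Let $d_m$ be the dimension of the space of $G$-fixed vectors of $\pi_m$. The classical Molien series is $\sum d_mz^m=\frac{1+z^9}{(1-z^4)(1-z^6)}$. So $d_m=0$ for $m=1,2,3,5,7$, while $d_4=d_6=1$ and $d_m\leq2$ for $m\leq15$. In particular $A_nf$ is constant for $n\leq3$. Moreover $D$ has degree $4$ in $\mathcal R$ and mean $\frac65$, and $D(1)=0$. Hence $1-\frac56D(q)=\ps\xi{\pi_4(q)\xi}$ for a unit fixed vector $\xi$, and
\begin{equation}\label{AD}
A_nD=\tfrac65(1-\mu)+\mu D,\qquad\text{where }\mu=\mu_{n,4}.
\end{equation}

\medskip\noindent\textbf{The range $4\leq n\leq15$.} Let $\xi$ be a unit fixed vector of $\pi_m$. Decomposing it under the rotations about the axis of $\mathcal R(q)$ gives
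\[
1-\ps\xi{\pi_m(q)\xi}=2\sum_k\nu_k\sin^2k\theta,
\]
where $\nu$ is a probability vector. The quantity $\sum\nu_kk^2$ is a quadratic form in the unit axis. It is invariant under the rotations of the cube and has trace $m(m+1)$, so it equals $m(m+1)/3$. By Jensen's inequality and Lemma~\ref{l:D}(a),
\begin{equation}\label{coef}
1-\ps\xi{\pi_m(q)\xi}\leq2\,\omega\Big(\frac{m(m+1)}3\theta^2\Big)\leq2\max\Big(1,\frac{m(m+1)}{48}\Big)D(q).
\end{equation}
By Lemma~\ref{l:D}(b) and (c), the function $h=u-D/12+0.0255$ satisfies $|h|\leq0.0265$. It is bi-invariant under $G$ and invariant under $q\mapsto\bar q$. So its component of degree $2m$ can be written $\sum_{i\leq d_m}h_{mi}\ps{\xi_i}{\pi_m(\cdot)\xi_i}$ with orthonormal fixed vectors $\xi_i$. Schur orthogonality gives $\sum_{m,i}h_{mi}^2/(2m+1)\leq0.0265^2$. Put $\rho_m=\mu_{n,m}/\mu$. We apply the Cauchy--Schwarz inequality, using the exact value $\frac56D$ for $m=4$ and~\eqref{coef} for $m\geq6$:
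\[
|A_nh(q)-A_nh(1)|\leq0.0265\,\mu D(q)\sqrt{\Sigma},
\]
where
\[
\Sigma=\frac{25}4+52\rho_6^2+\sum_{m=8}^{15}2(2m+1)\Big(\frac{m(m+1)}{24}\Big)^2\rho_m^2 .
\]
Each $\rho_m$ is largest for $n=15$, where $\rho_6=\frac5{21}$ and $\rho_8=\frac5{161}$. For this $n$, the term $m=8$ is less than $0.3$, and each further term is less than one seventh of the preceding one. So $\Sigma<6.25+2.95+0.35<3.1^2$. By~\eqref{AD},
\[
A_nu(q)-A_nu(1)\geq\Big(\frac1{12}-0.0265\times3.1\Big)\mu D(q),
\]
which is positive for $q\neq1$.

\medskip\noindent\textbf{The range $n\geq16$.} Take $(\alpha,\beta)$ from Lemma~\ref{l:D}(c), and now put $h=u-\alpha D+\beta\geq0$. By convexity, $\ps qy^{2n}+\ps q{\bar y}^{2n}\geq2(q_0y_0)^{2n}$. Since $h(\bar y)=h(y)$, it follows that $A_nh(q)\geq q_0^{2n}A_nh(1)$. Bernoulli's inequality and Lemma~\ref{l:D}(a) give $1-q_0^{2n}\leq\frac n{16}D(q)$. Therefore
\[
A_nu(q)-A_nu(1)\geq\Big(\alpha\mu-\frac n{16}A_nh(1)\Big)D(q).
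\]
By~\eqref{Mn} and~\eqref{AD}, the right-hand side is nonnegative as soon as
\begin{equation}\label{last}
n\Big(\frac3{4(n+1)}-\frac65\alpha(1-\mu)+\beta\Big)\leq16\alpha\mu .
\end{equation}
Note that $\mu=\prod_{j=1}^4\frac{n+1-j}{n+1+j}$ increases with $n$.
\begin{itemize}
\item For $16\leq n\leq30$, take $(\alpha,\beta)=(\frac1{16},0.024)$. Then~\eqref{last} follows from $0.75+(0.075n-1)\mu\leq0.051n$. This holds because $\mu<0.31$ for $n=16$, $\mu<0.37$ for $17\leq n\leq19$, and $\mu<0.53$ for $20\leq n\leq30$.
\item For $n>30$, take $(\alpha,\beta)=(\frac1{32},0)$ and put $x=\frac{20}{n+1}$. We have $\frac12<\mu\leq\exp(-x)\leq1-x+\frac{x^2}2$. The left-hand side of~\eqref{last} is $\frac{3n}{80}(x-1+\mu)\leq\frac38x<\frac14<\frac\mu2$.
\end{itemize}
This proves~\eqref{goal} for the binary octahedral group and completes the proof of Proposition~\ref{p:glob}. \qed

\end{document}
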